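# Constant-Competitive Deadline-Aware Scheduling for WiFi 6 with Independent Stochastic Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A WiFi 6 access point serves packets in batches that start together and hold the channel until the slowest packet ends. Jain et al. gave a $(12+\varepsilon)$-approximation for the profit of timely packets when all traffic is known in advance, and left stochastic traffic open. We give polynomial-time online schedulers that earn a constant fraction of the expected clairvoyant profit, provided that the traffic comes from independent sources that can be simulated.

A source may be a *burst*, which reveals an arbitrary random set of packets in one fixed slot. It may also be a *station*, whose arrivals and deadlines are arbitrarily correlated over time. A station sends at most one packet per batch, and its profits and transmission times vary by at most a factor of two.

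We obtain ratio $10^4$ for any number of non-interfering access points, independently of the batch size, the horizon and the overall range of profits. For one access point and burst traffic we obtain $24+\varepsilon$, and we show that ratio $2$ is impossible. The main tool is a maximal inequality for four independent martingales, which is false for one.

## 1 Introduction

Much of the traffic in a factory is triggered by events. An access point (AP) must therefore commit its channel without knowing which packets will come next.

**Background on Synchronized Batches:** WiFi 6 divides a channel into resource units (RUs) that carry packets in parallel, but these transmissions must begin simultaneously. Jain et al. [1] formalized the resulting problem as Deadline-aware Parallel Machines Scheduling with Synchronized start (DPMSS). Their algorithm needs the complete list of packets. They name stochastic arrivals and deadlines as future work.

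**What Can the Scheduler Know?** With adversarial arrivals, no bounded competitive ratio is possible, since any transmission may block a far more valuable packet. However, as [1] notes, factories are often planned with a digital twin. We therefore let the scheduler sample from the traffic model, and compare it with an optimum that knows the actual future.

**Challenges:** A batch is often valuable only because it combines many packets that arrived at different times. Each packet can join many batches, at different times and APs. The values of the scheduler's options are thus strongly correlated even when the packets are independent. For general correlated options, no constant ratio exists even for choosing one of them [8].

**Our Approach:** We price a time interval by the expected profit that an offline schedule would start in it. The scheduler conditions this price on only a random quarter of the sources. The four quarters give four independent price processes, and we prove that they rarely overprice the same interval. A separate rule handles batches dominated by one source. Our contributions are as follows.

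1. For any number of non-interfering APs and independent bursts and stations (Definition 1), we give a polynomial-time $10^4$-competitive scheduler that uses a simulator (Theorem 12). To our knowledge, no constant ratio was known even with one AP and unlimited computation.
2. We prove the underlying maximal inequality for disjoint intervals chosen in hindsight (Theorem 13).
3. For one AP and independent bursts, we obtain ratio $24+\varepsilon$ from polynomially many sampled traces (Theorem 8).
4. We show that no scheduler beats $61/30$ in the latter setting. We also show that neither independence nor the restriction on a station's profits can be dropped (Theorem 4).

The results are theoretical. We have not optimized the constants or running times, and we report no experiments.

## 2 Related Work & Motivation

### 2.1 Related Work

**Scheduling with Deadlines:** Offline weighted throughput has constant-factor approximations without batching [2] and with batching [3]. For the unweighted problem without batching, the ratio recently fell to $4/3+\varepsilon$ [4] and then to $12/11+\varepsilon$ [5]. Our offline subroutine is a version of the primal-dual stack algorithms of [2, 6], and we claim no novelty for it.

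**Prophet Inequalities for Reusable Resources:** For choosing one of several independent values, the optimal ratio is $2$ [7, 8]. Dickerson et al. [9] obtain $2+\varepsilon$ for reusable resources that serve one request at a time. Lowalekar et al. [10] let up to $m$ requests from the same round share a resource, with a ratio that grows like $m/\log m$. They allow arbitrary group rewards. Our rewards are additive, our requests may wait, and our ratio does not depend on $m$.

**Correlated Values:** The closest results concern a *single* choice. Immorlica et al. [11] obtain a constant ratio when each option is a sum of shared independent variables with $0/1$ coefficients. Mauras et al. [12] do so for subadditive functions of independent signals. We must make many choices, which compete both for time and for packets.

**Borrowed Techniques:** Pricing by expected opportunity cost appears in hindsight optimization [13] and in [14]. Random partitioning of signals appears in [15]. Our rule for single sources is a form of online contention resolution [16]. Lemma 9 adapts the Hoffmann-Jørgensen inequality [17] and the augmentation lemma of [11]. Lemma 14 is an online form of Riesz's rising sun lemma [18]. The factor-two replacement rule in §4 comes from [1].

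### 2.2 Requirement of a New Argument

A natural scheduler starts a batch when its profit exceeds a small multiple of the expected profit that it blocks, given the past. The blocked profit is then easy to charge. Each rejected batch of the optimum is worth a small multiple of its price, so it remains to bound the total price of the optimum's intervals.

These intervals are chosen in hindsight, so they can sit exactly where the price peaks. Consider a price that starts at $1$ and, in each of $n-1$ steps, doubles or vanishes with equal probability. Its mean stays $1$, but its expected peak is $(n+1)/2$. The martingale property alone therefore gives no constant bound. Theorem 13 shows that the *minimum of four independent* prices does give one.

## 3 Problem Definition

### 3.1 Problem Model

Time consists of slots $0,\dots,T-1$, and intervals $[s,e)$ have integer endpoints. There are $K$ APs on non-interfering channels. Each AP has a bandwidth budget and at most $m$ RUs, each with a bandwidth. A packet (*job*) $j$ has a release time $r_j$, a deadline $d_j$, a profit $w_j>0$, and a transmission time $p_{ij}\in\{1,2,\dots,\infty\}$ on each RU $i$. Let $\ell_{kj}$ be the least $p_{ij}$ over the RUs of AP $k$ that fit its budget. As in [1], transmissions do not fail.

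**Definition 1 (Sources).** The trace $X$ is the union of finite random job sets generated by mutually independent sources. Each job is *announced* to the scheduler, with all its data, no later than its release time. There are two kinds of source.

1. A *burst* announces all its jobs in one fixed slot. Their number and data have an arbitrary joint distribution.
2. A *station* has an arbitrary joint distribution of jobs and announcement slots, subject to one condition. In every realization, any two of its jobs have profits within a factor of two, and their values $\ell_{kj}$ are within a factor of two at each AP where both are finite.

Bursts cover all traffic that is independent from slot to slot, including deterministic and time-varying Poisson traffic. Stations allow jittered periodic, Markov-modulated and self-exciting arrivals. In all four use cases of [1], each node has a fixed profit and packet sizes within a factor of two.

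**Definition 2 (Stochastic DPMSS).** A nonempty job set $S$ is *feasible* for AP $k$ and interval $[s,e)$ if:

1. $e-s\le\delta$, where $\delta$ is the maximum duration of a transmission;
2. its jobs can be assigned to distinct RUs of $k$, within the budget, so that $r_j\le s$ and $s+p_{ij}\le\min\{e,d_j\}$ whenever $j$ is assigned to $i$;
3. it contains at most one job of each station, since WiFi 6 gives a user at most one RU.

The empty set is always feasible. A *batch* is a triple $(k,[s,e),S)$ with $S$ feasible. A *schedule* is a set of batches with disjoint job sets and, on each AP, disjoint intervals. An online scheduler must choose the batches that start in slot $s$ from the announcements up to and including $s$. It cannot interrupt a batch.

We ignore jobs that belong to no feasible set. Functions of jobs, slots or batches extend to sets by summation. Let $\mathrm{OPT}(X)$ be the largest profit of a schedule, and assume that $\mathsf{Opt}=\mathbb E\,\mathrm{OPT}(X)$ is finite. A scheduler is *$\alpha$-competitive* if its expected profit is at least $\mathsf{Opt}/\alpha$.

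The scheduler accesses the distributions only through a *simulator*. The simulator samples the full job set of a source, conditioned if requested on that source's announcements so far. A *completion* of the announcements of some sources is a sample of $X$ conditioned on them. By independence, it takes one call per source. "Polynomial time" means polynomial in $T$, $K$, $m$, the number of sources, and the encoding length of the AP data and of the real and sampled traces.

**Observation 3.** Subsets of feasible sets are feasible. For every fixed $\rho>1$, there is a deterministic polynomial-time procedure Max-Profit that, given an AP, an interval and a job set, returns a feasible subset with at least $1/\rho$ of the largest possible profit.

Indeed, form a bipartite graph with the RUs on one side, and the stations and burst jobs on the other. An edge's weight is the profit of the best job that it can carry, and its cost is the RU's bandwidth. Maximum-weight matching under one budget on edge costs has a polynomial-time approximation scheme [19]. This is essentially the subroutine of [1].

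**Theorem 4.** Consider one AP and unlimited computation.

(a) With independent bursts, no scheduler has ratio below $61/30$.

(b) If sources may be dependent, or if a station's profits are unrestricted, no scheduler has ratio below $(n+1)/2$ on instances with at most $n$ jobs.

*Proof.* (a) Take two RUs that fit the budget together, all transmission times equal to $\delta=4$, and $T=7$. The following jobs exist independently. Each is announced at its first allowed start.

| Allowed starts | 0 | 1 | 1, 2 | 2 | 3 |
|---|---|---|---|---|---|
| Profit | 10 | 3 | 9 | 9 | $9/\varepsilon$ |
| Probability | 1 | 1 | $1/3$ | $1/3$ | $\varepsilon$ |

Only one nonempty batch can be sent. Waiting for slot 3 is worth $9$. By backward induction, the best online value in slot 1 is $12$ if the third job exists, and $9$ otherwise. The best value in slot 0 is therefore $10$. As $\varepsilon\to0$, $\mathsf{Opt}$ tends to $9+\frac23\cdot10+\frac29\cdot12+\frac19\cdot18=\frac{61}{3}$.

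(b) We use the standard example [8]. Job $t\in\{0,\dots,n-1\}$ has length $n$ and profit $2^t$. It is announced in slot $t$ and must start there. Job $0$ exists, and job $t+1$ exists with probability $1/2$ if job $t$ does, and never otherwise. Every online scheduler earns at most $1$ in expectation, while $\mathsf{Opt}=(n+1)/2$. ∎

### 3.2 A Pricing Viewpoint

Both schedulers use an offline routine that puts prices on slots. Its input is an AP, a possibly empty interval $[a,b)$, a job set $P$, and a charge $q(I)\ge0$ for each interval $I$. The charge of a batch is that of its interval.

**Algorithm 1: Sweep**

1. Set $y(t)=0$ for all slots. No job is marked.
2. For $s=b-1$ down to $a$, and for $e=s+1,\dots,b$:
   - Let $I=[s,e)$. Let $S$ be the output of Max-Profit on $I$ and the unmarked jobs of $P$.
   - If $w(S)>2(y(I)+q(I))$, push this batch on a stack, mark $S$, and increase $y(s)$ by $w(S)-y(I)-q(I)$.
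3. Pop the stack, keeping each batch whose interval misses those already kept. Return the set $N$ of kept batches.

**Lemma 5.** Let $Y=y([a,b))$ at termination. Then:

1. $Y\le w(N)-q(N)$;
2. the marked jobs have total profit at most $2Y$;
3. any set of unmarked jobs of $P$ that is feasible for $I\subseteq[a,b)$ has profit at most $2\rho\,(y(I)+q(I))$.

*Proof.* Just after a batch $(I,S)$ is pushed, $w(S)-q(I)=y(I)$. This is the sum of the increments of all batches pushed so far that start in $I$. A discarded batch meets a kept batch that was pushed later, and hence starts inside it. So every increment is counted by a kept batch, which proves (1).

Each increment exceeds half the profit marked with it, which proves (2).

Once $I$ has been examined, the set returned for it has profit at most $2(y(I)+q(I))$, whether or not it was pushed. Prices and the set of marked jobs only grow, so (3) follows. ∎

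Define the *reference schedule* $R(X)$ by running Sweep on $[0,T)$ with $q=0$ for each AP in turn. Each run receives the jobs that no earlier run marked.

**Lemma 6.** $\mathrm{OPT}(X)\le4\rho\,w(R(X))$.

*Proof.* Let $Y$ be the total price over all APs. The marked jobs of an optimal schedule are worth at most $2Y$, and its other jobs at most $2\rho Y$. Moreover, $Y\le w(R(X))$. ∎

Profits may have heavy tails, so we cap them before estimating expectations. For an integer $\kappa\ge1$, let $W$ be the largest job profit in $\kappa$ sampled traces, or $0$ if they are empty. Let $p(W)$ be the probability that $X$ has a job of profit above $W$.

**Lemma 7.** $\mathbb E\,W\le\kappa\,\mathsf{Opt}$ and $\mathbb E\,p(W)\le1/\kappa$.

*Proof.* The largest profit in a trace is at most the optimum of that trace. Among $\kappa+1$ independent traces, a given one holds the strictly largest profit with probability at most $1/(\kappa+1)$. ∎

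## 4 Algorithm for One Access Point

We first treat one AP with burst traffic, so announcements in different slots are independent. Section 5 does not depend on this section.

### 4.1 Algorithm

Draw $W$. Until the last paragraph of this subsection, delete all jobs of profit above $W$ and assume $W>0$. Put $\eta=W/(\kappa^2T)$.

The scheduler uses a table $C(0)\ge\dots\ge C(T)=0$, where $C(a)$ estimates the profit available after a fresh start in slot $a$. For a batch $B$ with interval $[s,e)$, define
$$c(B)=c([s,e))=C(s+1)-C(e),\qquad u(B)=w(B)-3c(B),\qquad v(B)=w(B)-\tfrac94c(B).$$

There are two kinds of *rule* on an interval $[a,b)$. Both use only jobs announced in $[a,b)$, and only table entries after $a$.

The first rule waits for one valuable batch, which may run past $b$. For a batch $B$ that starts in $[a,b)$ and ends at $e$, let $\pi(B)=C(b)-C(\max\{e,b\})$ be the cost of its overrun.

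**Algorithm 2: Wait$(a,b,y)$, for $y\in\{\eta,2\eta,\dots\}$**

1. For $t=a,\dots,b-1$:
   - Call Max-Profit on every $[s,e)$ with $t\le s<b$, using the jobs announced in $[a,t]$. Let $B$ be the returned batch that maximizes $w(B)-\pi(B)$.
   - If $w(B)-\pi(B)\ge y$, commit to $B$, transmit it, and finish at time $\max\{e,b\}$, where $e$ is its end. The *gain* is $w(B)-\pi(B)$.
2. If there was no commitment, finish at time $b$ with gain $0$.

The second rule maintains a plan $Q$ of batches that have not started. An announced job is *new* if it has never been in the plan. A slot is *free* if no batch started earlier occupies it.

In a free slot $t$, each pair $t\le s<e\le b$ defines a candidate $N(s,e)$ as follows. Run Sweep on $[t,s)$ with the new jobs and $q=3c$. Then call Max-Profit on $[s,e)$ with the new jobs that this run left unmarked, and append the resulting batch if its $u$-value is positive. Marks are forgotten between candidates. Let $D(e)$ be the set of batches in $Q$ that start before $e$.

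**Algorithm 3: Plan$(a,b)$**

1. Set $Q=\emptyset$.
2. In each free slot $t\in[a,b)$:
   - While some pair has $u(N(s,e))>2v(D(e))$, replace $D(e)$ by $N(s,e)$ in $Q$.
   - If a batch of $Q$ starts at $t$, remove it from $Q$ and transmit it.
3. Finish at time $b$. The *gain* is the transmitted profit.

The plan is always a schedule. Every planned batch has $v\ge u>0$, so each replacement uses up a new job.

We fill the table for $a=T-1,\dots,0$. Using fresh sampled traces, compute the average gain $\hat G$ of each rule on each $[a,b)$, and set
$$C(a)=2\eta+\max_{b,\ \text{rule}}\bigl(\hat G+C(b)\bigr).$$
Store a maximizing rule for $a$. The *table scheduler* runs the rule stored for $0$. Whenever a rule finishes at a time $a'<T$, it runs the rule stored for $a'$.

With probability $5/6$, the final scheduler runs the table scheduler, or stays idle if $W=0$. Otherwise it runs the *rare-job scheduler*. This waits for the first slot that announces jobs of profit above $W$, transmits the reference schedule of those jobs, and stops.

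### 4.2 Analysis

**Runtime.** Gains lie in $[0,mTW]$, and $mTW/\eta=mT^2\kappa^2$. Thresholds above $mTW$ have gain zero, so only polynomially many rules need evaluation. By Hoeffding's inequality, polynomially many traces make all estimates accurate within $\eta$ with probability at least $1-1/\kappa$. In that event the table is *safe*, meaning that
$$C(a)-C(b)\ \ge\ \eta+\mathbb E[\text{gain}]\quad\text{for every rule on every }[a,b).\tag{1}$$

**Competitive Ratio.** We prove the following theorem.

**Theorem 8.** For one AP, independent bursts and any fixed $\varepsilon>0$, the scheduler above, with suitable $\rho$ and $\kappa$, is $(24+\varepsilon)$-competitive. It uses polynomial time and polynomially many unconditioned sample traces.

In Lemmas 9–11, fix $W$ and a safe table, and consider only jobs of profit at most $W$.

We first bound batches that run past $b$. Let $H[a,b)$ be the maximum of $0$ and $w(B)/\rho-3\pi(B)$, over batches $B$ that start in $[a,b)$ and contain only jobs announced in $[a,b)$.

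**Lemma 9.** $\mathbb E\,H[a,b)\le6\Delta$, where $\Delta=C(a)-C(b)$.

*Proof.* Assume $a<b$. For $U\subseteq[a,b)$, let $F(U)$ be the maximum of $0$ and $w(B)/\rho-\pi(B)$, over batches that start in $[a,b)$ and contain only jobs announced in $U$. Put
$$F=F([a,b)),\qquad F_1=\max_tF(\{t\}),\qquad F_2=\max_t\min\{F([a,t)),F([t,b))\}.$$

*Bounding $F_2$.* If $F\ge y$, then Wait$(a,b,y)$ commits, at the latest when the batch attaining $F$ would start. Its expected gain is thus at least $y\Pr[F\ge y]$. Rounding an arbitrary $y>0$ down to a multiple of $\eta$ and using (1) gives $\Pr[F\ge y]\le\Delta/y$.

If $F_2\ge y$, there is a first $\tau$ with $F([a,\tau))\ge y$, and it satisfies $F([\tau,b))\ge y$. The event $\tau=t$ depends only on slots before $t$. Hence $\Pr[F_2\ge y]\le(\Delta/y)^2$, and integration gives $\mathbb E F_2\le2\Delta$.

*Bounding $F_1$.* Let $x$ be the probability that Wait$(a,b,y)$ commits. It reaches each slot $t$ uncommitted with probability at least $1-x$, independently of the announcements in $t$. If then $F(\{t\})\ge y$, it commits in slot $t$ with gain at least $F(\{t\})$. Its expected gain is therefore at least
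$$xy+(1-x)\sum_t\mathbb E\,(F(\{t\})-y)^+\ \ge\ xy+(1-x)(\mathbb EF_1-y).$$
This is at least $y$ when $y\le\mathbb EF_1/2$. Rounding $\mathbb EF_1/2$ down and using (1) gives $\mathbb EF_1\le2\Delta$.

*Splitting a batch.* Take a batch $B$ counted in $H[a,b)$. Choose a slot $t$ such that the profit of $B$ announced before $t$ and the profit announced after $t$ are each at most $w(B)/2$. Let $z$ be the larger of the two, and let $z'$ be the profit announced in $t$. Cutting just before or just after $t$ leaves at least $z$ on both sides. Since $w(B)\le2z+z'$,
$$w(B)/\rho-3\pi(B)\le2\bigl(z/\rho-\pi(B)\bigr)+\bigl(z'/\rho-\pi(B)\bigr)\le2F_2+F_1.$$
Taking expectations proves the lemma. ∎

Next we compare Plan$(a,b)$ with any schedule $O$ inside $[a,b)$ whose jobs are announced in $[a,b)$. Let $\mathcal S$ be the set of batches that Plan transmits. For a free slot $t$, let $O_t$ consist of the batches of $O$ that start at or after $t$ and before the next free slot. A job in $O_t$ is *seen* if it was announced by slot $t$.

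**Lemma 10.** In every realization, the seen jobs of $O$ have total profit at most
$$\rho\bigl(14w(\mathcal S)-28.5\,c(\mathcal S)+3c(O)\bigr).$$

*Proof.* Let $\mathcal A$ be the set of all batches ever planned. Each is either transmitted or replaced exactly once, so $u(\mathcal A)\ge2v(\mathcal A)-2v(\mathcal S)$. The identity $w+2v=6v-3u$ then gives
$$w(\mathcal A)+2v(\mathcal A)\le6v(\mathcal S).\tag{2}$$

The seen jobs that are ever planned are worth at most $w(\mathcal A)$.

For the other seen jobs, fix a free slot $t$ with $O_t\ne\emptyset$, and consider the moment when its while loop ends. Let $[s,e)$ be the last interval of $O_t$, and let $O_t^-$ be the other batches of $O_t$. These lie in $[t,s)$. In the construction of $N(s,e)$, let $Y$ be the total price set by Sweep, and let $x$ be the $u$-value of the appended batch, or $0$ if there is none. The candidate was rejected, so $Y+x\le2v(D(e))$ by Lemma 5.

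The seen jobs of $O_t$ that are never planned are new at this moment. They fall into three groups:

- the marked ones are worth at most $2Y$;
- the unmarked ones in $O_t^-$ are worth at most $2\rho(Y+3c(O_t^-))$;
- the unmarked ones in the last batch are worth at most $\rho(x+3c([s,e)))$.

Their total profit, divided by $\rho$, is therefore at most
$$3Y+2v(D(e))+3c(O_t)+3c(O_t^-).\tag{3}$$

*Case 1: nothing is transmitted at $t$.* Then $s=t$, $Y=0$ and $O_t^-=\emptyset$. Put $D_t=D(e)$. Expression (3) equals $2v(D_t)+3c(O_t)$.

*Case 2: a batch $J$ with interval $[t,t')$ is transmitted.* Then $s<t'$, so $D(s+1)=\{J\}$. The rejected candidate $N(s,s+1)$ uses the same run of Sweep, so $Y\le2v(J)$. Also $c(O_t^-)\le c(J)$. Put $D_t=D(e)\setminus\{J\}$. Expression (3) is at most $8v(J)+3c(J)+2v(D_t)+3c(O_t)$.

In both cases the batches of $D_t$ start in $[s,e)$. The intervals of $O$ are disjoint, so the sets $D_t$ are disjoint subsets of $\mathcal A$. Summing over $t$, the seen profit divided by $\rho$ is at most
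$$w(\mathcal A)+2v(\mathcal A)+8v(\mathcal S)+3c(\mathcal S)+3c(O).$$
Now apply (2) and the definition of $v$. ∎

Let $\mathrm{OPT}[a,b)$ be the largest profit of a schedule $O$ as above.

**Lemma 11.** $\mathbb E\,\mathrm{OPT}[a,b)\le20\rho\,(C(a)-C(b))$.

*Proof.* We use induction on $b-a$, the empty interval being trivial. Let $O$ be optimal.

For each unseen job of $O$, there is a transmitted interval $[t,t')$ such that both the job's announcement and the start of its batch lie in $[t+1,t')$. Fix such an interval. Its unseen jobs in batches that end by $t'$ are worth at most $\mathrm{OPT}[t+1,t')$. At most one batch $B$ of $O_t$ ends at a time $e>t'$. Since $C(t')-C(e)\le c(B)$, its unseen jobs are worth at most $\rho(H[t+1,t')+3c(B))$. Adding Lemma 10 gives
$$\frac{w(O)}\rho\le14w(\mathcal S)-28.5\,c(\mathcal S)+6c(O)+\sum_{[t,t')\in\mathcal S}\Bigl(\frac{\mathrm{OPT}[t+1,t')}\rho+H[t+1,t')\Bigr).$$

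Whether $[t,t')$ is transmitted depends only on slots up to $t$, whereas its summand depends only on later slots. By induction and Lemma 9, the sum has expectation at most $26\,\mathbb E\,c(\mathcal S)$, which the negative term absorbs. Finally, $\mathbb E\,w(\mathcal S)\le C(a)-C(b)$ by (1), and $c(O)\le C(a)-C(b)$ by disjointness. ∎

*Proof of Theorem 8.* Fix $W$. Let $L_1$ and $L_2$ be the expected optima on the jobs of profit at most $W$ and above $W$, so that $\mathsf{Opt}\le L_1+L_2$. Let $A_1$ and $A_2$ be the expected profits of the table scheduler and the rare-job scheduler.

A rule on $[a,b)$ that finishes at $a'$ earns its gain plus $C(b)-C(a')$. If all estimates are accurate, the rule stored for $a$ therefore satisfies $\mathbb E[\text{profit}+C(a')]\ge C(a)-3\eta$. Announcements from $a'$ on are independent of what has happened. By backward induction, the table scheduler earns at least $C(0)-3\eta T$ in expectation. Lemma 11 and the failure probability $1/\kappa$ yield
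$$L_1\le20\rho A_1+60\rho W/\kappa^2+\mathsf{Opt}/\kappa.$$
This also holds for $W=0$, where $L_1=0$.

The rare-job scheduler reaches each slot with probability at least $1-p(W)$, independently of that slot's announcements. Since $\mathrm{OPT}$ is subadditive over job sets, Lemma 6 gives $4\rho A_2\ge(1-p(W))L_2$.

Averaging over $W$ and applying Lemma 7,
$$\mathsf{Opt}\le24\rho\;\mathbb E\bigl[\tfrac56A_1+\tfrac16A_2\bigr]+(60\rho+2)\,\mathsf{Opt}/\kappa.$$
Choose $\rho$ close enough to $1$ and $\kappa$ large enough. ∎

## 5 Algorithm for the General Problem

With several APs, separate tables would count the same job many times. With stations, later slots are no longer independent of earlier ones. We now use only the independence between sources.

### 5.1 Algorithm

Draw $W$, and give each source an independent uniform color in $\{1,2,3,4\}$. For a batch $B$, let $w^g(B)$ be the profit of its jobs of color $g$. Let $h(B)$ be the largest profit that one source contributes to $B$. Define
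$$\beta(B)=\min_g w^g(B),\qquad z(B)=\min\{\beta(B),mW\}.$$
The rule Pool competes with $\beta(R(X))$, and the rule Solo competes with $h(R(X))$.

Let $Z_k(t)=z(B)$ if a batch $B\in R(X)$ starts on AP $k$ in slot $t$, and let $Z_k(t)=0$ otherwise. With $W$ and the colors fixed, define the prices
$$\mu^g_{k,a}(I)=\mathbb E\bigl[Z_k(I)\mid\text{the announcements of color }g\text{ up to slot }a\bigr].$$
The estimate $\hat\mu^g_{k,a}(I)$ is the average of $Z_k(I)$ over $(4KmT^3\kappa^2)^2$ completions of these announcements.

**Algorithm 4: Pool**

1. Choose a uniform color $g$ and ignore all real jobs of other colors.
2. In each slot $a$, for each idle AP $k$, and for $e=a+1,\dots,T$:
   - Let $S$ be the output of Max-Profit on $(k,[a,e))$ and the announced, unsent jobs of color $g$.
   - If $w(S)>\hat\mu^g_{k,a}([a,e))/(40\rho)$, transmit this batch and move to the next AP.

For Solo, reduce each batch of $R(X)$ to the jobs of the source attaining $h(B)$, breaking ties by index. If this source is a station, one job $j$ remains, and we shorten the interval to $[s,s+\ell_{kj})$. Let $R_\sigma(X)$ be the set of reduced batches of source $\sigma$. Together these sets form a schedule of profit $h(R(X))$.

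**Algorithm 5: Solo**

1. In its slot, each burst $\sigma$ draws a completion $\tilde X$ of its own announcements and *proposes* $R_\sigma(\tilde X)$. All these proposals become *requests*.
2. In each slot $s$, each station $\sigma$ draws a fresh completion $\tilde X$ of its own announcements. It proposes the batches of $R_\sigma(\tilde X)$ that start at $s$. A proposal becomes a request unless an earlier request of $\sigma$ contains the same job or occupies the same AP in slot $s$.
3. Each request is *armed* independently with probability $1/2$.
4. An armed request starting at $s$ is transmitted unless an armed request of another source occupies the same AP in slot $s$.

The general scheduler uses $\rho=1.01$ and $\kappa=1000$. It runs Pool with probability $3/4$ and Solo otherwise.

### 5.2 Analysis

**Runtime and Feasibility.** Both rules draw polynomially many completions and compute one reference schedule for each. Pool is feasible by construction. In Solo, every proposed job has already been announced, so it is real. The requests of one source form a schedule. If requests of different sources overlap on an AP, one starts inside the other, so step 4 does not transmit both.

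**Competitive Ratio.** Our main result is the following.

**Theorem 12.** For any number of non-interfering APs and any independent bursts and stations as in Definition 1, the general scheduler is $10^4$-competitive for Stochastic DPMSS. It uses polynomial time and polynomially many simulator calls.

The proof rests on an inequality that does not mention scheduling.

**Theorem 13.** For $g=1,\dots,4$, let $\mu^g_0,\dots,\mu^g_{T-1}$ be a martingale of nonnegative vectors indexed by the slots. Suppose that the four processes are independent and have the same mean vector $\lambda$. Then
$$\mathbb E\ \max_{\mathcal P}\sum_{[a,e)\in\mathcal P}\ \min_g\,\mu^g_a([a,e))\ \le\ 20\,\lambda([0,T)),$$
where $\mathcal P$ ranges over all families of disjoint intervals.

We prove it in three steps. Fix $y>0$ and a deterministic interval $\Omega=[a_0,b_0)$. First we cover the places where one process is large.

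**Lemma 14.** Each process $\mu=\mu^g$ determines a *cover* $V\subseteq\Omega$ and *frontiers* $f_a\in[a,b_0]$, for $a\in\Omega$, such that:

1. $[a,f_a)\subseteq V$;
2. $\mu_a([f_a,e))\le y\,\lambda([f_a,e))$ whenever $f_a\le e\le b_0$;
3. $\mathbb E\,\lambda(V)\le\lambda(\Omega)/y$.

*Proof.* Put $f_{a_0-1}=a_0$ and process the slots $a$ in order. Let $f=\max\{a,f_{a-1}\}$. Let $f_a$ be the largest integer in $[f,b_0]$ for which the piece $P_a=[f,f_a)$ satisfies $\mu_a(P_a)\ge y\lambda(P_a)$. The empty piece always qualifies. Let $V$ be the union of the pieces.

Property (1) follows by induction on $a$, and (2) follows from the maximality of $f_a$. The piece $P_a$ is determined by $\mu_0,\dots,\mu_a$, so
$$y\,\mathbb E\,\lambda(P_a)\le\mathbb E\,\mu_a(P_a)=\mathbb E\,\mu_{T-1}(P_a).$$
The pieces are disjoint subsets of $\Omega$, so summing over $a$ proves (3). ∎

Call $I=[a,e)$ *heavy for $g$* if $\mu^g_a(I)>2y\lambda(I)$. Given three of the processes, an interval $I\subseteq\Omega$ *escapes* if it is heavy for all three but is contained in none of their three covers.

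**Lemma 15.** The union of the escaping intervals has expected $\lambda$-measure at most $12\lambda(\Omega)/y^2$.

*Proof.* Let $I=[a,e)$ escape. For each of the three processes, Lemma 14(1) gives $e>f_a^g$. Heaviness and Lemma 14(2) then give
$$\mu_a^g([a,f_a^g))>y\lambda(I).$$
In particular, $f_a^g>a$.

Let $g$ be the process with the largest frontier $f_a^g$, and let $g',g''$ be the other two. Let $J$ be the maximal interval of $V^g$ that contains $a$. It contains all three sets $[a,f_a^g)$, $[a,f_a^{g'})$ and $[a,f_a^{g''})$. Hence
$$y\lambda(I)<M_g(J),\qquad\text{where }M_g(J)=\min\Bigl\{\max_t\mu_t^{g'}(J),\ \max_t\mu_t^{g''}(J)\Bigr\}.$$

Assign $I$ to the pair $(g,J)$. Every interval assigned to this pair starts in $J$ and ends beyond it, so it contains the last slot of $J$. The union of these intervals is therefore covered by two of them, and has measure at most $2M_g(J)/y$.

Now condition on process $g$, which fixes the maximal intervals $J$ of $V^g$. The sequences $\mu_t^{g'}(J)$ and $\mu_t^{g''}(J)$ are still independent nonnegative martingales of mean $\lambda(J)$. By Doob's inequality, each exceeds $x$ at some time with probability at most $\lambda(J)/x$. Thus
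$$\mathbb E[M_g(J)\mid\mu^g]\le\int_0^\infty\min\{1,\lambda(J)^2/x^2\}\,dx=2\lambda(J).$$
Summing over $J$ and the three choices of $g$ gives at most $\sum_g4\,\mathbb E\,\lambda(V^g)/y\le12\lambda(\Omega)/y^2$. ∎

*Proof of Theorem 13.* An interval in $\Omega$ that is heavy for three given processes either lies in one of their covers or escapes. The union of all such intervals therefore has expected measure at most
$$\Bigl(\frac3y+\frac{12}{y^2}\Bigr)\lambda(\Omega).\tag{4}$$

This bound is not integrable in $y$, and the fourth process repairs that. Let $U_y$ be the union of the intervals that are heavy for all four processes, and write $\Lambda=\lambda([0,T))$. Build the covers $V^1,V^2,V^3$ on $[0,T)$. An interval that is heavy for all four processes either escapes these covers or lies in a maximal interval $J$ of some $V^g$. In the second case it is heavy for the three processes other than $g$, which are independent of $V^g$. Conditioning on process $g$ and applying (4) with $\Omega=J$ gives
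$$\mathbb E\,\lambda(U_y)\le\Bigl[\frac{12}{y^2}+\frac3y\Bigl(\frac3y+\frac{12}{y^2}\Bigr)\Bigr]\Lambda=\Bigl(\frac{21}{y^2}+\frac{36}{y^3}\Bigr)\Lambda.$$

Intervals with $\lambda(I)=0$ almost surely contribute nothing. For any other $I=[a,e)$,
$$\min_g\mu_a^g(I)=2\lambda(I)\int_0^\infty\mathbf 1[I\text{ is heavy for all four at level }y]\,dy.$$
By disjointness, the sum over any $\mathcal P$ is at most $2\int_0^\infty\lambda(U_y)\,dy$. Using $\lambda(U_y)\le\Lambda$ for $y\le5$, its expectation is at most $2\bigl(5+\frac{21}5+\frac{18}{25}\bigr)\Lambda\le20\Lambda$. ∎

We return to the scheduler. Write $\mathsf{Pool}$ and $\mathsf{Solo}$ for the expected profits of the two rules.

**Lemma 16.** $\mathbb E\,\beta(R(X))\le328\rho\,\mathsf{Pool}+4\,\mathsf{Opt}/\kappa$.

*Proof.* Fix $W$ and the colors, and consider the four runs of Pool, one for each color, on the same trace. Let $A_g$ be the expected profit of run $g$, and let $\Lambda=\mathbb E\,z(R(X))$.

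Let $\mathcal E$ be the sum of $\mathbb E|\hat\mu^g_{k,a}([a,e))-\mu^g_{k,a}([a,e))|$ over all $g,k,a,e$. There are at most $4KT^2$ terms, and $0\le Z_k(I)\le mTW$. Bounding each term by the standard deviation of the estimate gives $\mathcal E\le W/\kappa^2$.

Call $B=(k,[s,e),S)\in R(X)$ *blocked* if some run occupies AP $k$ in slot $s$, possibly with a batch that starts at $s$. The decision of run $g$ to transmit on $(k,[a,b))$ depends only on the announcements of color $g$ up to slot $a$ and on random bits independent of $X$. Given these, the expected $z$-value of the batches that it blocks is $\mu^g_{k,a}([a,b))$. By the acceptance test, the blocked batches have expected total $z$-value at most $40\rho\sum_gA_g+\mathcal E$.

If $B$ is not blocked, every run examined $(k,[s,e))$ and declined it. The jobs of $S$ of color $g$ that run $g$ never sends were available then, and they form a feasible set. Hence, for every $g$,
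$$z(B)\le w^g(B)\le w(\text{jobs of }S\text{ sent by run }g)+\tfrac1{40}\hat\mu^g_{k,s}([s,e)).$$

For each such $B$, use the color that minimizes $\mu^g_{k,s}([s,e))$. The first terms sum to at most $\sum_gA_g$ in expectation. For each AP $k$, the four processes $(\mu^g_{k,a})_a$ are martingales with common mean $\mathbb E Z_k$. They are independent, because they are functions of disjoint sets of sources. By Theorem 13, applied to each AP, the second terms sum to at most $(20\Lambda+\mathcal E)/40$ in expectation.

Altogether,
$$\Lambda\le(40\rho+1)\sum_gA_g+\frac\Lambda2+\frac{41}{40}\mathcal E,\qquad\text{so}\qquad\Lambda\le328\rho\cdot\frac14\sum_gA_g+\frac{3W}{\kappa^2}.$$

It remains to remove the cap. If $\beta(B)>mW$ for some $B\in R(X)$, then color 2 has a job of profit above $W$. Moreover, $\beta(R(X))$ is always at most the optimum on the jobs of color 1, which are independent of color 2. Thus $\mathbb E\,\beta(R(X))\le\Lambda+p(W)\,\mathsf{Opt}$. Averaging over the colors and $W$, and applying Lemma 7, proves the claim. ∎

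**Lemma 17.** $\mathbb E\,h(R(X))\le24\,\mathsf{Solo}$.

*Proof.* Every completion has the same unconditional law as $X$. The expected profit of all proposals is therefore $\mathbb E\,h(R(X))$. For the same reason, the expected number of proposals that occupy a given slot of a given AP is at most $1$.

*Conflicts within a station.* Condition on the announcements and simulator calls of station $\sigma$ up to slot $a$. Suppose that it makes a request for job $j$ on $(k,[a,a+\ell))$, where $\ell=\ell_{kj}$. By the tower property, each later completion of $\sigma$ has the law of $X$ given the announcements of $\sigma$ up to slot $a$.

Summing over the later slots, the expected profit of the later proposals that conflict with this request equals the conditional expectation of the same quantity for the single schedule $R_\sigma(X)$. That schedule contains $j$ at most once. Its batches on AP $k$ are disjoint and have length at least $\ell/2$, so at most two of them start in $(a,a+\ell)$. Each has profit at most $2w_j$.

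The request therefore excludes proposals of expected profit at most $5w_j$. Every excluded proposal conflicts with an earlier request, so the requests retain at least $1/6$ of the expected proposed profit. Bursts lose nothing in this step.

*Conflicts between sources.* The requests of different sources are independent. Condition on those of one source. Each is armed with probability $1/2$. By the union bound, its start slot is occupied by an armed request of another source with probability at most $1/2$. So each request is transmitted with probability at least $1/4$. ∎

**Lemma 18.** Every fixed batch satisfies $w(B)\le5\,\mathbb E\,\beta(B)+19\,h(B)$, where the expectation is over the colors.

*Proof.* Let source $\sigma$ contribute $x_\sigma$, and omit $B$ from the notation. Then
$$\mathbb E\sum_g(w^g-w/4)^2=\tfrac34\sum_\sigma x_\sigma^2\le\tfrac34wh.$$
Since $w/4-\beta\le\bigl(\sum_g(w^g-w/4)^2\bigr)^{1/2}$, Jensen's inequality and the AM–GM inequality give
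$$\frac w4-\mathbb E\beta\le\sqrt{\tfrac34wh}\le\frac w{20}+\frac{15}4h.$$
Rearranging proves the lemma. ∎

*Proof of Theorem 12.* The reference schedule does not depend on the colors. Lemmas 6, 18, 16 and 17 give
$$
\begin{aligned}
\mathsf{Opt}&\le4\rho\bigl(5\,\mathbb E\,\beta(R(X))+19\,\mathbb E\,h(R(X))\bigr)\\
&\le6560\rho^2\,\mathsf{Pool}+1824\rho\,\mathsf{Solo}+80\rho\,\mathsf{Opt}/\kappa.
\end{aligned}
$$
With $\rho=1.01$ and $\kappa=1000$, this implies $0.91\,\mathsf{Opt}\le9000\bigl(\frac34\mathsf{Pool}+\frac14\mathsf{Solo}\bigr)$. The ratio is therefore below $10^4$. ∎

### 5.3 Extension to Other Shared Resources

For burst traffic, the proofs of Theorems 8 and 12 use only four facts about batches:

1. feasibility depends only on the resource, the interval and the job set, and is closed under subsets;
2. no job is served before its announcement;
3. a batch holds at most $m$ jobs, and their profits add;
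4. a procedure Max-Profit as in Observation 3 is available.

With independent bursts, both theorems therefore hold for any reusable resources with these properties. If computation is unrestricted, the fourth property is not needed, since exhaustive search replaces Max-Profit.

## 6 Conclusion

For independent bursts and stations that can be simulated, knowing the future is worth only a constant factor in synchronized deadline scheduling. The constant does not depend on the number of APs, the batch size or the horizon, and a polynomial-time scheduler attains it. For one AP and burst traffic, the best ratio lies between $61/30$ and $24$. Its exact value remains open, as do interfering APs, failed transmissions, and guarantees from a constant number of sampled traces.

## References

[1] M. Jain, A. Mishra, S. Das, A. Wiese, A. Bhattacharya, M. Maity. A deadline-aware scheduler for smart factory using WiFi 6. arXiv:2408.12274, 2024.

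[2] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, B. Schieber. A unified approach to approximating resource allocation and scheduling. *J. ACM*, 2001.

[3] A. Bar-Noy, S. Guha, Y. Katz, J. Naor, B. Schieber, H. Shachnai. Throughput maximization of real-time scheduling with batching. *ACM Trans. Algorithms*, 2009.

[4] A. Armbruster, F. Grandoni, A. Tinguely, A. Wiese. Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451, 2026.

[5] M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, A. Shekhovtsov. A (12/11+ε)-approximation for nonpreemptive throughput maximization. arXiv:2611.24201, 2026.

[6] C. Chekuri, K. Quanrud. Independent sets in elimination graphs with a submodular objective. APPROX, 2023.

[7] E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Ann. Probab.*, 1984.

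[8] T. Hill, R. Kertz. A survey of prophet inequalities in optimal stopping theory. *Contemp. Math.*, 1992.

[9] J. Dickerson, K. Sankararaman, A. Srinivasan, P. Xu. Allocation problems in ride-sharing platforms: online matching with offline reusable resources. AAAI, 2018. arXiv:1711.08345.

[10] M. Lowalekar, P. Varakantham, P. Jaillet. Competitive ratios for online multi-capacity ridesharing. arXiv:2009.07925, 2020.

[11] N. Immorlica, S. Singla, B. Waggoner. Prophet inequalities with linear correlations and augmentations. arXiv:2001.10600, 2020.

[12] S. Mauras, D. Mohan, R. Reiffenhäuser. Optimal stopping with interdependent values. arXiv:2404.06293, 2024.

[13] E. Chong, R. Givan, H. Chang. A framework for simulation-based network control via hindsight optimization. IEEE CDC, 2000.

[14] R. Kleinberg, S. M. Weinberg. Matroid prophet inequalities. STOC, 2012.

[15] A. Eden, M. Feldman, A. Fiat, K. Goldner, A. Karlin. Combinatorial auctions with interdependent valuations: SOS to the rescue. EC, 2019.

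[16] M. Feldman, O. Svensson, R. Zenklusen. Online contention resolution schemes. SODA, 2016.

[17] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Math.*, 1974.

[18] F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *J. London Math. Soc.*, 1932.

[19] A. Berger, V. Bonifaci, F. Grandoni, G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Math. Program.*, 2011.
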